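# Convergence of Weighted-Median Opinion Dynamics with Partial and Heterogeneous Prejudice

Claude

*Autonomous unpublished manuscript*

**Abstract**—The synchronous weighted-median opinion dynamics with prejudice is known to converge when every agent is prejudiced, and its consensus is characterized when the prejudiced agents share one prejudice. Zhang, Liu, Chen and Mei left open the case in which unprejudiced agents coexist with different prejudices. This paper settles that case. Assuming only that some agent is prejudiced, we give a necessary and sufficient condition for convergence to a unique equilibrium, with the optimal worst-case rate, and another for convergence from every initial state, with an explicit exponential rate. The system converges for all prejudices and all initial states exactly when a binary majority dynamics with frozen prejudiced agents has no nontrivial cycle. On undirected networks every trajectory approaches an orbit of period one or two. On an unweighted undirected graph with $m$ edges, relative accuracy $\varepsilon\le 1/2$ takes $O(m\lambda^{-1}\log(1/\varepsilon))$ steps, where $\lambda$ is the smallest positive prejudice weight. This order is attained for $\lambda\le 1/2$.

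**Index Terms**—Opinion dynamics, weighted median, prejudice, Friedkin-Johnsen model, majority dynamics.

## I. Introduction

Opinion dynamics studies how an update rule and an influence network determine the long-run opinions of a group. In the DeGroot model [1] agents average their neighbors' opinions, and the Friedkin-Johnsen (FJ) model [2] adds a lasting attachment to a prejudice. Both models are linear, and their convergence can be read from the network. The weighted-median model [3] replaces the average by a median, so that distant opinions no longer attract more strongly. Its asynchronous version is analyzed in [4] by means of cohesive sets.

Zhang, Liu, Chen and Mei [5] combined synchronous weighted medians with FJ prejudice and proved two main theorems. If all agents are prejudiced, opinions converge exponentially to a unique equilibrium. If only some are prejudiced and their prejudices coincide, consensus is reached from every initial state exactly when no set of unprejudiced agents is cohesive. They posed convergence under different prejudices as an open problem. The higher-order extension [6] treats the same two cases. The convergence theorem of [7] concerns a model without prejudice in which every agent has positive inertia.

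Neither argument of [5] applies to the open case, since the update map need not be a contraction and there is no common value toward which opinions shrink. The answer also changes. A network without unprejudiced cohesive sets can oscillate forever once two prejudices differ by an arbitrarily small amount (Example 1).

This paper allows arbitrary prejudices and any nonempty set of prejudiced agents. Its contributions are the following.

- We characterize convergence to a unique equilibrium by a cohesion test that can be applied at any one equilibrium, and obtain the optimal worst-case rate (Theorem 3.1). Both main theorems of [5] are special cases. We also identify the networks that pass the test for all prejudices (Theorem 3.2).
- We characterize convergence when the limit may depend on the initial state, both for given prejudices (Theorem 4.1) and for all prejudices (Theorem 4.2). Whenever all trajectories converge, they obey an explicit exponential bound whose rate does not depend on the prejudices. The conditions of Theorems 3.2 and 4.2 are coNP-complete and PSPACE-complete to decide, respectively.
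- We prove that on undirected networks every trajectory approaches an orbit of period at most two, at a rate of optimal worst-case order on unweighted graphs (Theorem 5.1 and Example 2). On arbitrary networks we bound the limiting period and the rate using only the number of unprejudiced agents and the smallest positive prejudice weight (Theorem 5.2).

Section II gives definitions and related work. Sections III and IV treat unique and multiple equilibria, and Section V treats periodic behavior. Section VI contains examples, and Section VII concludes.

## II. Basic Definitions and Related Work

Let $\mathcal V=\{1,\dots,n\}$ be the set of agents and $W=(w_{ij})$ a nonnegative row-stochastic influence matrix. For $S\subseteq\mathcal V$, put $w_i(S)=\sum_{j\in S}w_{ij}$, and let $\mathbf 1_S$ be the indicator vector of $S$, with $\mathbf 1=\mathbf 1_{\mathcal V}$. A nonempty set $M$ is *cohesive* if $w_i(M)\ge 1/2$ for all $i\in M$ [4], [9]. We write $\{x>\theta\}$ for $\{j:x_j>\theta\}$, and similarly for other relations. Vector inequalities are entrywise, and all norms and distances refer to the infinity norm.

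### A. Weighted-median opinion dynamics with prejudice

An entry $\mu$ of $x\in\mathbb R^n$ is a *weighted median* for agent $i$ if $w_i(\{x<\mu\})\le 1/2$ and $w_i(\{x>\mu\})\le 1/2$. Let $\operatorname{Med}_i(x)$ be the weighted median closest to $x_i$. The system of [5] is

$$x(t+1)=F(x(t)),\qquad F_i(x)=\lambda_iu_i+(1-\lambda_i)\operatorname{Med}_i(x),\tag{1}$$

with prejudices $u_i\in\mathbb R$ and prejudice weights $\lambda_i\in[0,1]$. The *prejudiced* agents form the set $\mathcal V_1=\{i:\lambda_i>0\}$, assumed nonempty throughout. The *unprejudiced* agents form $\mathcal V_2=\mathcal V\setminus\mathcal V_1$. Set

$$n_2=|\mathcal V_2|,\qquad \lambda=\min_{i\in\mathcal V_1}\lambda_i,\qquad \beta=1-\lambda,\qquad \gamma=\frac{2\beta}{1+\beta}\le 1-\frac\lambda2,$$

with the convention $0^0=1$. Let $\mathcal E_p=\{x:F^p(x)=x\}$, so that $\mathcal E=\mathcal E_1$ is the set of equilibria. A $p$-periodic sequence may have a least period smaller than $p$.

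**Definition 2.1 (Winning set).** A set $S$ *wins at* $i$ if $w_i(S)>1/2$, or if $w_i(S)=1/2$ and $i\in S$.

Supersets of winning sets win, and exactly one of $S$ and $\mathcal V\setminus S$ wins at $i$. The next lemma collects known facts (compare [5, Lemma 4.1], [7], [8]).

**Lemma 2.1.**

(i) $\operatorname{Med}_i(x)>\theta$ if and only if $\{x>\theta\}$ wins at $i$. The same holds with $\ge$, $<$ or $\le$ in both places.

(ii) If $S$ wins at $i$, then $\min_{j\in S}x_j\le\operatorname{Med}_i(x)\le\max_{j\in S}x_j$.

(iii) If $x\le y+c\mathbf 1$, then $\operatorname{Med}_i(x)\le\operatorname{Med}_i(y)+c$.

*Proof.* Let $\mu=\operatorname{Med}_i(x)$. The set $\{x\ge\mu\}$ has weight at least $1/2$. If it did not win, its weight would be $1/2$ and $x_i<\mu$. The largest entry below $\mu$ would then be a weighted median closer to $x_i$. Thus $\{x\ge\mu\}$ wins, and by symmetry so does $\{x\le\mu\}$. Taking supersets and complements gives (i), and (ii) follows from (i). For (iii), apply (ii) to $S=\{y\le\operatorname{Med}_i(y)\}$. ∎

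Consequently, for $c\ge0$,

$$x\le y+c\mathbf 1\ \Longrightarrow\ F(x)\le F(y)+c\mathbf 1\ \text{ and }\ F_i(x)\le F_i(y)+\beta c\ \ (i\in\mathcal V_1).\tag{2}$$

So $F$ is order preserving and nonexpansive, and its prejudiced coordinates are $\beta$-Lipschitz. It maps $[\min_i u_i,\max_i u_i]^n$ into itself. By Brouwer's theorem $\mathcal E\neq\emptyset$, and hence all trajectories are bounded. If $F(y)\ge y$ or $F(y)\le y$, then $F^t(y)$ converges monotonically to an equilibrium. Finally, (1) is invariant under $(x,u)\mapsto(-x,-u)$.

### B. Majority dynamics

**Definition 2.2 (Frozen majority map).** For $S\subseteq\mathcal V$, let

$$\Phi(S)=(S\cap\mathcal V_1)\cup\{i\in\mathcal V_2: S\text{ wins at }i\}.$$

A *cycle* of $\Phi$ is a nonconstant periodic orbit. The *transient* $\tau$ is the least integer $\tau\ge0$ such that $\Phi^\tau(S)$ is a periodic point of $\Phi$ for every $S$.

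The map $\Phi$ preserves inclusion and depends only on $W$ and $\mathcal V_1$. Clearly $\tau<2^{n_2}$.

We also need to let the prejudiced agents move. Sets $S(t)$ form a *majority sequence* if, for each $i\in\mathcal V_2$, we have $i\in S(t+1)$ exactly when $S(t)$ wins at $i$. The *input* of the sequence is $S(t)\cap\mathcal V_1$. Majority sequences with constant input are the orbits of $\Phi$. Vectors $y(t)$ form a *driven sequence* if $y_i(t+1)=\operatorname{Med}_i(y(t))$ for all $i\in\mathcal V_2$. Every trajectory of (1) is driven.

**Lemma 2.2.** Let $y(t)$ and $y'(t)$ be driven sequences.

(i) For each $\theta$, both $\{y(t)>\theta\}$ and $\{y(t)\ge\theta\}$ are majority sequences.

(ii) If $\|y(0)-y'(0)\|\le c$, and $|y_i(t)-y_i'(t)|\le c$ for all $i\in\mathcal V_1$ and all $t$, then $\|y(t)-y'(t)\|\le c$ for all $t$.

*Proof.* Part (i) is Lemma 2.1(i). Part (ii) follows by induction from Lemma 2.1(iii). ∎

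Passing from medians to majorities through level sets is a standard device; see, e.g., [10]. Binary majority dynamics has period at most two on undirected networks [11], [12], and its convergence is PSPACE-complete on directed ones [13]. These results do not apply directly to (1). When $0<\lambda_i<1$, the side of a threshold on which agent $i$ lands is not determined by the current level set.

### C. Nonexpansive maps

Bounded orbits of a map that is nonexpansive in the infinity norm approach periodic orbits [14], [15]. For piecewise affine maps of this kind, convergent orbits converge at some linear rate [16], and local tests for extremal fixed points are known in the order-preserving case [17]. In particular, the equivalences (a)⇔(b) in Theorems 3.1 and 4.1 also follow from this general theory. Our contribution lies in the network conditions and the explicit global rates.

## III. Convergence to a Unique Equilibrium

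With a common prejudice, an unprejudiced group can hold a deviant opinion only through its own support. With different prejudices it can also draw on all agents who lie on the side toward which it moves.

**Definition 3.1 (Cohesion at an equilibrium).** Let $x^*\in\mathcal E$, and let $M\subseteq\mathcal V_2$ be a nonempty set on which $x^*$ has a constant value $\theta$. We call $M$ *upper cohesive at* $x^*$ if

$$w_i(M\cup\{x^*>\theta\})\ge 1/2\qquad\text{for all } i\in M.$$

We call it *lower cohesive at* $x^*$ if the same holds with $\{x^*<\theta\}$.

**Theorem 3.1 (Unique limit and convergence rate).** Let $x^*$ be any equilibrium of (1). The following are equivalent.

(a) Every trajectory converges to $x^*$.

(b) $x^*$ is the only equilibrium.

(c) No set is upper or lower cohesive at $x^*$.

(d) Every trajectory satisfies

$$\|x(t)-x^*\|\le\beta^{\lfloor t/(n_2+1)\rfloor}\|x(0)-x^*\|,\qquad t\ge0.\tag{3}$$

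**Remark 1.** If $n_2=0$, then (c) is vacuous and (3) is [5, Theorem 3.1(i)]. A consensus vector $c\mathbf 1$ is an equilibrium exactly when $u_i=c$ for all $i\in\mathcal V_1$. At that equilibrium, (c) says that $\mathcal V_2$ contains no cohesive set. This recovers [5, Theorems 3.1(ii) and 4.1].

**Remark 2.** The bound (3) is attained for every $n_2$ and $\lambda$. Take a directed ring with $n=n_2+1$, $\mathcal V_1=\{1\}$ and $u_1=0$, so that $x_1(t+1)=\beta x_n(t)$ and $x_{j+1}(t+1)=x_j(t)$. Then $x^*=0$, and the trajectory from $x(0)=\mathbf 1$ is

$$x_j(t)=\beta^{\lfloor (t+n-j)/n\rfloor}.\tag{4}$$

The proof uses the following lemma.

**Lemma 3.1.** Let $M$ be upper cohesive at $x^*$ with value $\theta$. Let $\varepsilon>0$ satisfy $x_j^*\ge\theta+\varepsilon$ on $\{x^*>\theta\}$. Then $y=x^*+\varepsilon\mathbf 1_M$ satisfies $F(y)\ge y$.

*Proof.* We have $F(y)\ge F(x^*)=x^*$. For $i\in M$, the set $M\cup\{x^*>\theta\}$ wins at $i$, and $y\ge\theta+\varepsilon$ on this set. Hence $F_i(y)=\operatorname{Med}_i(y)\ge\theta+\varepsilon$. ∎

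*Proof of Theorem 3.1.* The implications (d)⇒(a)⇒(b) are clear.

(b)⇒(c). If an upper cohesive set exists, the iterates of the vector $y$ in Lemma 3.1 increase to an equilibrium other than $x^*$. The lower case is symmetric.

(c)⇒(d). We adapt the ordering argument of [5, Lemma 4.3], running it through the values of $x^*$ from the bottom up. Construct a list $k_1,\dots,k_{n_2}$ of $\mathcal V_2$ as follows. At step $l$, let $\theta$ be the smallest value of $x^*$ among the unlisted unprejudiced agents, and let $M$ consist of those among them that have this value. Since $M$ is not upper cohesive, some $k_l\in M$ gives weight less than $1/2$ to $M\cup\{x^*>\theta\}$. Therefore

$$N_l=\{x^*\le x^*_{k_l}\}\setminus M$$

wins at $k_l$, and $N_l\subseteq\mathcal V_1\cup\{k_1,\dots,k_{l-1}\}$.

Let $R=\|x(0)-x^*\|$. By (2), $\|x(t)-x^*\|\le R$ for all $t$, and $x_j(t)\le x_j^*+\beta R$ for $j\in\mathcal V_1$ and $t\ge1$. Induction on $l$ gives

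$$x_{k_l}(t)\le\max_{j\in N_l}x_j(t-1)\le\max_{j\in N_l}x_j^*+\beta R\le x^*_{k_l}+\beta R,\qquad t\ge l+1.$$

The absence of lower cohesive sets gives the matching lower bound. Thus $\|x(n_2+1)-x^*\|\le\beta R$. Iteration and nonexpansiveness yield (3). ∎

We next determine when (c) holds whatever the prejudices are.

**Definition 3.2 (Swing set).** A nonempty set $M\subseteq\mathcal V_2$ is a *swing set* if $\mathcal V\setminus M$ can be partitioned into possibly empty sets $A$ and $B$ such that

- $w_i(A)\ge1/2$ for $i\in A\cap\mathcal V_2$, and $w_i(B)\ge1/2$ for $i\in B\cap\mathcal V_2$;
- $w_i(A)\le1/2$ and $w_i(B)\le1/2$ for $i\in M$.

**Theorem 3.2 (Unique limit for all prejudices).** Fix $W$ and $\lambda_1,\dots,\lambda_n$. For every $u$ the system (1) has an equilibrium attracting all trajectories if and only if there is no swing set.

*Proof.* Suppose that $M$ is a swing set, and put $x^*=\mathbf 1_A-\mathbf 1_B$. The set $A$ wins at its unprejudiced members, and so does $B$, while neither wins at a member of $M$. By Lemma 2.1, $\operatorname{Med}_i(x^*)=x_i^*$ for all $i\in\mathcal V_2$. The choice

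$$u_i=\frac{x_i^*-(1-\lambda_i)\operatorname{Med}_i(x^*)}{\lambda_i},\qquad i\in\mathcal V_1,\tag{5}$$

makes $x^*$ an equilibrium. Since $M$ is upper cohesive at $x^*$, this equilibrium is not unique.

Conversely, suppose that for some $u$ no equilibrium attracts all trajectories. By Theorem 3.1 and symmetry, we may assume that some $x^*\in\mathcal E$ has an upper cohesive set, with value $\theta$. The union $M$ of all upper cohesive sets with this value is upper cohesive. Put $A=\{x^*>\theta\}$ and $B=\mathcal V\setminus(A\cup M)$.

By Lemma 2.1(i), $A$ wins at its unprejudiced members and at no member of $M$. Upper cohesion gives $w_i(B)\le1/2$ on $M$. Now let $i\in B\cap\mathcal V_2$. If $x_i^*<\theta$, then $\{x^*<\theta\}\subseteq B$ wins at $i$. If $x_i^*=\theta$, maximality of $M$ gives $w_i(A\cup M\cup\{i\})<1/2$. In both cases $w_i(B)\ge1/2$, so $M$ is a swing set. ∎

## IV. Convergence with Multiple Equilibria

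When the equilibrium is not unique, trajectories may converge to different limits or may oscillate. The frozen majority map separates these possibilities.

**Definition 4.1 (Carried cycle).** An equilibrium $x^*$ *carries* a cycle of $\Phi$ if, for some $\theta$, every set $S$ of the cycle satisfies

$$\{x^*>\theta\}\subseteq S\subseteq\{x^*>\theta\}\cup(\{x^*=\theta\}\cap\mathcal V_2).$$

**Theorem 4.1 (Convergence and rate for given prejudices).** For the system (1), the following are equivalent.

(a) Every trajectory converges.

(b) Every periodic trajectory is constant.

(c) No equilibrium carries a cycle of $\Phi$.

(d) Every trajectory has a limit $x(\infty)\in\mathcal E$, and

$$\|x(t)-x(\infty)\|\le2\gamma^{\lfloor t/(\tau+1)\rfloor}\operatorname{dist}(x(0),\mathcal E),\qquad t\ge0.\tag{6}$$

**Theorem 4.2 (Convergence for all prejudices).** Fix $W$ and $\lambda_1,\dots,\lambda_n$. The system (1) converges for every $u$ and every $x(0)$ if and only if $\Phi$ has no cycle.

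**Remark 3.** The conditions of Theorems 3.2 and 4.2 depend on who is prejudiced, but not on how strongly. Agents with very small $\lambda_i>0$ give the same guarantees as agents who never move.

**Remark 4.** The ring of Remark 2 has $\tau=n_2$. For $\lambda\le1/2$ we have $\ln(1/\beta)\le2\lambda\le4\ln(1/\gamma)$. In this range the exponent in (6) is therefore optimal up to a factor of four.

### A. Proofs of Theorems 4.1 and 4.2

The main step is the next lemma. It shows that the distance to a set of periodic points contracts, although the distance to an individual periodic point need not.

**Lemma 4.1.** Let $p$ be a multiple of $q$, and let $\sigma\ge0$ be an integer. Suppose that every majority sequence with $q$-periodic input satisfies $S(t+p)=S(t)$ for all $t\ge\sigma$. Then

$$\operatorname{dist}(F^{\sigma+1}(x),\mathcal E_p)\le\gamma\|x-z\|\qquad\text{for all }x\in\mathbb R^n,\ z\in\mathcal E_q.$$

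*Proof.* Put $x(t)=F^t(x)$, $z(t)=F^t(z)$ and $R=\|x-z\|$. By (2), $\|x(t)-z(t)\|\le R$, and $|x_i(t)-z_i(t)|\le\beta R$ for $i\in\mathcal V_1$ and $t\ge1$. Define a driven sequence $y(t)$, $t\ge1$, by

$$y_i(t)=z_i(t)\quad(i\in\mathcal V_1),\qquad y_i(1)=\lambda x_i(1)+\beta z_i(1)\quad(i\in\mathcal V_2).$$

Two applications of Lemma 2.2(ii), starting at time $1$, give

$$\|y(t)-z(t)\|\le\lambda R,\qquad\|y(t)-x(t)\|\le\beta R,\qquad t\ge1.\tag{7}$$

For every $\theta$, the sets $\{y(t)>\theta\}$ form a majority sequence with $q$-periodic input. Hence $y(t+p)=y(t)$ for $t\ge\sigma+1$.

The sequence $y(t)$ need not solve (1), so we look for a periodic solution near it. Put $r=\lambda R/(1+\beta)$ and

$$Q(t)=\{v:\ \|v-z(t)\|\le r,\ \|v-y(t)\|\le\beta r\}.$$

This compact convex set contains $(y(t)+\beta z(t))/(1+\beta)$ by (7). If $v\in Q(t)$, then $\|F(v)-z(t+1)\|\le r$, and

$$|F_i(v)-y_i(t+1)|=\begin{cases}|F_i(v)-F_i(z(t))|\le\beta r,& i\in\mathcal V_1,\\ |\operatorname{Med}_i(v)-\operatorname{Med}_i(y(t))|\le\beta r,& i\in\mathcal V_2.\end{cases}$$

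Thus $F(Q(t))\subseteq Q(t+1)$, and $F^p$ maps $Q(\sigma+1)$ into itself. Brouwer's theorem gives a point $v\in Q(\sigma+1)\cap\mathcal E_p$. By (7),

$$\|x(\sigma+1)-v\|\le\beta R+\beta r=\frac{2\beta}{1+\beta}R=\gamma R.\qquad∎$$

**Lemma 4.2.** Let $p,T\ge1$ be integers, and suppose that $\operatorname{dist}(F^T(x),\mathcal E_p)\le\gamma\operatorname{dist}(x,\mathcal E_p)$ for all $x$. Then for each trajectory $x(t)$ there is a $p$-periodic trajectory $z(t)$ with

$$\|x(t)-z(t)\|\le2\gamma^{\lfloor t/T\rfloor}\operatorname{dist}(x(0),\mathcal E),\qquad t\ge0.\tag{8}$$

*Proof.* Let $d(s)=\operatorname{dist}(x(s),\mathcal E_p)$. Since $\mathcal E_p$ is closed, there is a $p$-periodic trajectory $z^s$ with $\|x(s)-z^s(s)\|=d(s)$. Then $\|x(t)-z^s(t)\|\le d(s)$ for $t\ge s$. So $d$ is nonincreasing, and

$$d(s)\le\gamma^{\lfloor s/T\rfloor}d(0)\le\gamma^{\lfloor s/T\rfloor}\operatorname{dist}(x(0),\mathcal E).$$

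The inequality $\|z^s(t)-z^{s'}(t)\|\le d(s)+d(s')$ holds for $t\ge\max(s,s')$, and hence for all $t$ by periodicity. Thus $z^s$ converges uniformly to a $p$-periodic trajectory $z$, with $\|z^s(t)-z(t)\|\le d(s)$. It follows that $\|x(s)-z(s)\|\le2d(s)$. ∎

*Proof of Theorem 4.1.* We show (b)⇒(d)⇒(a)⇒(c)⇒(b). The implication (d)⇒(a) is immediate.

(b)⇒(d). Lemma 4.1 applies with $q=1$, $\sigma=\tau$ and $p=(2^{n_2})!$. By (b), $\mathcal E_p=\mathcal E$. Lemma 4.2, with period $1$ and $T=\tau+1$, now gives (6).

(a)⇒(c). Suppose that $x^*$ carries a cycle $S(t)$ at the value $\theta$. Put $A=\{x^*>\theta\}$, and choose $\varepsilon>0$ with $x^*\ge\theta+\varepsilon$ on $A$. Start from $x(0)=x^*+\varepsilon\mathbf 1_{S(0)\setminus A}$. By (2), for all $t$,

$$x^*\le x(t)\le x^*+\varepsilon\mathbf 1,\qquad x_j(t)\le x_j^*+\beta\varepsilon\quad(j\in\mathcal V_1).$$

The majority sequences $\{x(t)\ge\theta+\varepsilon\}$ and $\{x(t)>\theta+\beta\varepsilon\}$ therefore have the constant input $A\cap\mathcal V_1$. Both start at $S(0)$, so both equal $S(t)$. Some agent enters and leaves $S(t)$ infinitely often. Its opinion is infinitely often at least $\theta+\varepsilon$ and infinitely often at most $\theta+\beta\varepsilon$, so it does not converge.

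(c)⇒(b). Suppose that $x(t)$ is a nonconstant $p$-periodic trajectory, and let $a=\min_t x(t)$ entrywise. Then $F(a)\le a$, so $F^l(a)$ decreases to an equilibrium $x^*\le a$. Put $R=\max_t\|x(t)-x^*\|>0$. Choose $\varepsilon\in(0,R]$ no larger than any gap between distinct values of $x^*$. The box

$$Q(t)=\{v:\ x^*\le v\le x^*+\varepsilon\mathbf 1,\ \ x(t)-(R-\varepsilon)\mathbf 1\le v\le x(t)\}$$

contains $x^*+(\varepsilon/R)(x(t)-x^*)$, and $F(Q(t))\subseteq Q(t+1)$ by (2). Brouwer's theorem, applied to $F^p$ on $Q(0)$, gives a $p$-periodic trajectory $y(t)\in Q(t)$.

Choose $k$ and $t_0$ with $x_k(t_0)=x_k^*+R$. Then $y_k(t_0)=x_k^*+\varepsilon$. Put

$$\theta=x_k^*,\qquad A=\{x^*>\theta\},\qquad S(t)=\{y(t)\ge\theta+\varepsilon\}.$$

Each $S(t)$ contains $A$ and is disjoint from $\{x^*<\theta\}$. It contains no prejudiced agent $j$ with $x_j^*=\theta$, because (2) and periodicity give $y_j(t)\le\theta+\beta\varepsilon$ for all $t$. Hence $S(t)$ is a periodic orbit of $\Phi$ satisfying the inclusions of Definition 4.1. By (c), it is constant.

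Put $M=S(t)\setminus A$, which contains $k$. Since $A\cup M$ is fixed by $\Phi$, the set $M$ is upper cohesive at $x^*$. By Lemma 3.1, $v=x^*+\varepsilon\mathbf 1_M$ satisfies $F(v)\ge v$. Also $v\le y(t)\le x(t)$ for all $t$, so $v\le a$. Therefore $v\le F^l(v)\le F^l(a)\to x^*$, which contradicts $M\neq\emptyset$. ∎

*Proof of Theorem 4.2.* Sufficiency follows from Theorem 4.1. For necessity, let $S(t)$ be a cycle, and put $I=\bigcap_tS(t)$ and $J=\bigcup_tS(t)$. Then $\Phi(I)\subseteq I$ and $\Phi(J)\supseteq J$. Iterating $\Phi$ produces fixed sets $A\subseteq I$ and $A'\supseteq J$ with $A\cap\mathcal V_1=A'\cap\mathcal V_1$.

Let $x^*=\mathbf 1_A+\mathbf 1_{A'}$. Each set $\{x^*>\theta\}$ is one of $\emptyset,A,A',\mathcal V$, all of which are fixed by $\Phi$. Lemma 2.1(i) gives $\operatorname{Med}_i(x^*)=x_i^*$ on $\mathcal V_2$. With the prejudices (5), $x^*$ is an equilibrium that carries the cycle at $\theta=1$. By Theorem 4.1, some trajectory does not converge. ∎

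### B. Complexity of the network conditions

The consensus condition of [5] can be checked by repeatedly deleting agents that violate cohesion. The conditions of Theorems 3.2 and 4.2 have no polynomial-time test unless $\mathrm P=\mathrm{NP}$ and $\mathrm P=\mathrm{PSPACE}$, respectively.

**Proposition 4.1.** Given a rational $W$ and the set $\mathcal V_1$, deciding that there is no swing set is coNP-complete, and deciding that $\Phi$ has no cycle is PSPACE-complete. Both statements remain true when $\mathcal V_2$ contains no cohesive set.

*Proof.* A partition $(A,M,B)$ certifies a swing set. For hardness we use the NP-complete problem of two-coloring a 3-uniform hypergraph with no monochromatic edge [18]. Take one prejudiced agent per vertex and one unprejudiced agent per edge, and arrange the latter in a ring. Each edge agent gives weight $2/5$ to its predecessor and $1/5$ to each of its three vertices.

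A proper coloring $(A,B)$ makes $\mathcal V_2$ a swing set. Conversely, let $M$ be a swing set. If the predecessor of some $i\in M$ were outside $M$, then $w_i(A)=w_i(B)=1/2$, which is impossible for multiples of $1/5$. Thus $M=\mathcal V_2$. Since $3/5>1/2$, the partition $(A,B)$ is a proper coloring.

The orbits of $\Phi$ can be examined one at a time in polynomial space. For hardness, consider binary opinions on a simple digraph, where all vertices update simultaneously and a vertex switches exactly when a strict majority of its in-neighbors disagree with it. Deciding whether some initial state fails to converge is PSPACE-complete [13, Theorem 2]. Make the vertices unprejudiced and add two prejudiced agents. Each vertex gives weight $1/3$ to each new agent. It divides the remaining $1/3$ equally among its in-neighbors, or keeps it if it has none. If $S$ contains exactly one prejudiced agent, $\Phi$ acts as the given dynamics. Otherwise $\Phi(S)$ is fixed.

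In both constructions the prejudiced agents may be given $w_{ii}=1$. Every unprejudiced agent has $w_i(\mathcal V_2)<1/2$, so $\mathcal V_2$ contains no cohesive set. ∎

## V. Periodic Behavior on Undirected and General Networks

Lemma 4.1 also controls trajectories that do not converge.

### A. Undirected networks

Call the network *undirected* if $w_{ij}=g_{ij}/\sum_kg_{ik}$ for a symmetric nonnegative matrix $G=(g_{ij})$ with positive row sums. Let $g=\sum_{i,j}g_{ij}$, and let $\delta$ be the smallest nonzero value of $|(Gs)_i|$ over $i\in\mathcal V$ and $s\in\{-1,1\}^n$.

**Theorem 5.1 (Period two on undirected networks).** Consider (1) on an undirected network, with arbitrary prejudices.

(i) For every trajectory there is a $2$-periodic trajectory $z(t)$ satisfying (8) with $T=\lfloor2g/\delta\rfloor+n+1$.

(ii) If the principal submatrix of $G$ on $\mathcal V_2$ is positive semidefinite, then $z(t)$ is constant.

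(iii) If $G$ is the adjacency matrix of an unweighted graph with $m$ edges and $0<\varepsilon<1$, then $\|x(t)-z(t)\|\le\varepsilon\operatorname{dist}(x(0),\mathcal E)$ whenever

$$t\ge(6m+1)\left\lceil\frac2\lambda\ln\frac2\varepsilon\right\rceil .$$

**Remark 5.** Period two does occur (Example 1). The order of the bound in (iii) cannot be improved for $\lambda,\varepsilon\le1/2$ (Example 2).

*Proof.* (i) We apply the energy argument of [12] to a majority sequence $S(t)$ with $2$-periodic input. Put $s(t)=2\cdot\mathbf 1_{S(t)}-\mathbf 1$ and $K=G+(\delta/2)I_n$. For $i\in\mathcal V_2$,

$$s_i(t+1)=\operatorname{sign}(Ks(t))_i,\qquad|(Ks(t))_i|\ge\delta/2 .$$

Let $H(t)=s(t+1)^\top Ks(t)$. By symmetry of $K$,

$$H(t+1)-H(t)=\sum_i\big(s_i(t+2)-s_i(t)\big)(Ks(t+1))_i .$$

Prejudiced agents contribute zero, and each nonzero term equals $2|(Ks(t+1))_i|\ge\delta$. Since $|H(t)|\le g+n\delta/2$, there are at most $\sigma=\lfloor2g/\delta\rfloor+n$ times $t$ with $S(t+2)\neq S(t)$. Once $S(t+2)=S(t)$, the equality persists because the input is $2$-periodic. So it holds for all $t\ge\sigma$. Now apply Lemma 4.1 with $p=q=2$, followed by Lemma 4.2.

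(ii) By the preceding argument, any cycle of $\Phi$ has length two. Let $s,s'$ be its sign vectors. Then $d=s'-s$ is nonzero and supported on $\mathcal V_2$. If $d_i\ne0$, then $(Ks)_i$ has the sign of $d_i$ and $(Ks')_i$ has the opposite sign. Hence $d^\top Gd\le d^\top Kd<0$, contrary to the assumption. So $\Phi$ has no cycle, and $x(t)$ converges by Theorem 4.2.

(iii) Here $g\le2m$, $n\le2m$ and $\delta\ge1$, so $T\le6m+1$. Use (8) and $\gamma\le e^{-\lambda/2}$. ∎

### B. General networks

**Theorem 5.2 (Period and rate on arbitrary networks).** For every trajectory of (1) there is a periodic trajectory $z(t)$, of least period at most $\binom{n_2}{\lfloor n_2/2\rfloor}$, that satisfies (8) with $T=4^{n_2}$.

The proof uses a known bound on periods.

**Lemma 5.1 ([15, Theorem 4.5]).** If $f:\mathbb R^k\to\mathbb R^k$ is order preserving and nonexpansive in the infinity norm, then each periodic point of $f$ has least period at most $\binom{k}{\lfloor k/2\rfloor}$.

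*Proof of Theorem 5.2.* Theorem 3.1 covers $n_2=0$, since $\beta\le\gamma$. Let $n_2\ge1$, and let $z(t)$, $t\in\mathbb Z$, be a periodic trajectory with least period $q$. Write $\bar z(t)$ for its restriction to $\mathcal V_2$, and put $\rho(v)=\max\{0,\max_iv_i\}$.

By (2), $\rho(z(s+l)-z(t+l))$ is nonincreasing in $l$. It is also periodic, so it is constant. By (2) again, each prejudiced coordinate of $z(s)-z(t)$ is at most $\beta\rho(z(s)-z(t))$. Therefore

$$\rho(z(s)-z(t))=\rho(\bar z(s)-\bar z(t))=\rho(\bar z(s+1)-\bar z(t+1)).\tag{9}$$

In particular, $\bar z$ has least period $q$. Define $f:\mathbb R^{n_2}\to\mathbb R^{n_2}$ by the entrywise minimum

$$f(v)=\min_s\big[\bar z(s+1)+\rho(v-\bar z(s))\mathbf 1\big].$$

This map is order preserving and nonexpansive, and (9) gives $f(\bar z(t))=\bar z(t+1)$. Lemma 5.1 yields $q\le\binom{n_2}{\lfloor n_2/2\rfloor}\le2^{n_2}$.

For a majority sequence with $q$-periodic input, the pair $(t\bmod q,\ S(t)\cap\mathcal V_2)$ evolves deterministically among at most $4^{n_2}$ states. Lemma 4.1 therefore applies to every periodic point of $F$, with $\sigma=4^{n_2}-1$ and $p=(4^{n_2})!$. Lemma 4.2 completes the proof. ∎

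## VI. Examples

**Example 1 (Different prejudices can destroy convergence).** Take four agents with $w_{ij}=1/3$ for $i\ne j$. Let $\mathcal V_1=\{1,2\}$, $\lambda_1=\lambda_2=1/2$, $u_1=-d$ and $u_2=d$. There is no unprejudiced cohesive set, so all trajectories reach consensus when $d=0$. For every $d>0$, however,

$$x(t)=d\left(-\tfrac38,\ \tfrac38,\ \tfrac{(-1)^t}4,\ -\tfrac{(-1)^t}4\right)^{\!\top}$$

solves (1). It reflects the cycle $\{2,3\}\leftrightarrow\{2,4\}$ of $\Phi$.

If instead $w_{ij}=1/4$ for all $i,j$, every trajectory converges by Theorem 5.1(ii). The set $\{3,4\}$ is a swing set, and $\big(\tfrac{c-d}2,\tfrac{c+d}2,c,c\big)^\top$ is an equilibrium for each $|c|\le d$. Thus the conditions of Theorems 3.2 and 4.2 differ.

**Example 2 (Slow convergence on an undirected graph).** Let $k\ge1$. Join agents $a$ and $b$ by an edge and by two paths $a,c_1,\dots,c_k,b$ and $a,c_1',\dots,c_k',b$. Add an agent $o$ adjacent to all $c_l$ and $c_l'$, and two agents $h,h'$ adjacent to $a$. The graph has $m=4k+5$ edges.

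Give $o,h,h'$ prejudice weight $1$ and prejudices $0,1,1$, respectively. Give $a$ prejudice weight $\lambda\le1/2$ and prejudice $0$. All other agents are unprejudiced. Initially $x_o=0$ and all other opinions equal $1$.

As long as $x_{c_l}=x_{c_l'}$ for all $l$ and

$$0\le x_a\le x_{c_1}\le\dots\le x_{c_k}\le x_b\le1,$$

each $c_l$ and $c'_l$ copies its predecessor on its path, $b$ copies $c_k$, and $\operatorname{Med}_a(x)=x_b$. The ring trajectory (4) respects this ordering at all times. By induction, $(x_a,x_{c_1},\dots,x_{c_k},x_b)$ follows (4) with $k+2$ agents.

The distance to the limit is therefore $\beta^{\lfloor t/(k+2)\rfloor}$, while $\operatorname{dist}(x(0),\mathcal E)\le1$. Relative accuracy $\varepsilon$ requires

$$t\ge\frac{(k+2)\ln(1/\varepsilon)}{\ln(1/\beta)}\ge\frac{m}{8\lambda}\ln\frac1\varepsilon .$$

## VII. Concluding Remarks

We have determined when the weighted-median opinion dynamics converges, and when its limit is unique, for arbitrary prejudices and any nonempty set of prejudiced agents. When these properties are required for all prejudices, the obstructions are exactly the cycles of the frozen majority map and the swing sets, respectively. Trajectories that do not converge approach periodic orbits at an explicit exponential rate, and on undirected networks their period is two.

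Several questions remain. We do not know whether an exact equilibrium can be computed in polynomial time, or whether $\gamma$ in (6) can be replaced by $\beta$. The problem of choosing a smallest prejudiced set, raised in [5] for consensus, also has two new versions: eliminating all swing sets, and eliminating all cycles of $\Phi$.
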